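# Sequential Gradient Coding With Local Straggler Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** In sequential gradient coding, $n$ workers compute a sequence of gradients under a delay constraint, while at most $\lambda$ of them straggle in any window of rounds. In the M-SGC scheme of Krishnan, Ebrahimi and Khisti, each worker reacts only to its own straggling history. We ask how far the load can be reduced if each worker may react to the histories of $k$ workers. We measure load by an overhead $\theta\in[0,1]$, which equals $\lambda/(\lambda+1)$ for M-SGC and is known to be at least $\lambda/n$. When histories are shared within disjoint racks of size $k$, we determine the optimal overhead exactly. It is $\lambda/(2k)$ for $k\ge\lambda$, and M-SGC is optimal for $k=1$. We then show that overlapping views are much better than racks. An explicit scheme has overhead $O(\sqrt\lambda/k)$. Our main result is that, for $k$ between quasi-polynomial and subexponential in $\lambda$, the optimal overhead is $(1+o(1))(\lambda/n+(\ln\lambda)/k)$.

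## 1 Introduction

A master and $n$ workers have to compute gradients $g(1),\ldots,g(J)$. Work on $g(t)$ may begin in round-$t$ and must end by round-$(t+T)$, although some workers straggle and return nothing. Krishnan et al. (2023) study this problem under the $(B,W,\lambda)$-bursty straggler model. Here at most $\lambda$ workers straggle in any $W$ consecutive rounds, and in the long run a worker loses at most a fraction $\beta\triangleq B/(W-1+B)$ of its rounds. It is convenient to write the normalized load per worker as

$$L=\frac{1}{n(1-\beta\theta)}.\tag{1}$$

We call $\theta$ the *overhead*. When it is small, $nL\approx1+\beta\theta$. Their Multiplexed-Sequential Gradient Coding (M-SGC) scheme has $\theta=\lambda/(\lambda+1)$, and their converse reads $\theta\ge\lambda/n$.

In M-SGC, the task of a worker depends only on the rounds in which that same worker straggled. A straggler therefore never disturbs another worker's schedule. The converse, in contrast, allows everyone to be rescheduled after every round. This suggests a question: *what is the least load if each worker's schedule may depend on only $k$ workers, and which $k$ should they be?*

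### 1.1 Summary of contributions

Let $\theta_k$ denote the optimal overhead under this restriction. All our schemes have delay $2B$, and all our converses hold for every finite delay.

- If workers share their histories within sufficiently many disjoint racks of size $k$, the optimal overhead is $1-\frac{k+1}{2(\lambda+1)}$ for $k\le\lambda$ and $\frac{\lambda}{2k}$ for $k\ge\lambda$ (Sec. 3.2). The case $k=1$ shows that M-SGC is exactly optimal for the feedback it uses.
- Racks need $k\gg\lambda$ for vanishing overhead. An explicit scheme with overlapping views needs only $k\gg\sqrt\lambda$, even though all the workers in a view may then straggle together (Sec. 3.3).
- Our main result (Theorem 4.2) is that
$$\theta_k=(1+o(1))\left(\frac\lambda n+\frac{\ln\lambda}{k}\right)$$
whenever $\lambda\to\infty$ and $\ln^2\lambda\ll\ln k\le\lambda^{o(1)}$. Thus the cost of locality is logarithmic in $\lambda$, whereas for racks it is linear.

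### 1.2 Related work

Gradient coding is due to Tandon et al. (2017). Its sequential form appears in Krishnan et al. (2021; 2023), and the latter paper is the closest to ours. Tandon et al. also consider *partial stragglers*, which are slower by a factor $\alpha$. For $\alpha=1/(1-\beta)$, their two-stage scheme has precisely the load of M-SGC. The one-shot problem in Sec. 3.1 is their partial straggler model with local views added. Maßny et al. (2022) and Ramamoorthy et al. (2024) use feedback coordinated by the master, and Su and Li (2026) reuse stale gradients across rounds. We know of no earlier work on gradient coding that limits whose straggling a worker may react to.

Measuring the value of information through a graph of who sees what goes back to Papadimitriou and Yannakakis (1991). Irani and Rabani (1996) ask for the best graph of bounded degree in load balancing and routing, and we borrow this formulation. Completing tasks despite crashes is the Do-All problem of Dwork et al. (1998). Fischer and Gelles (2026) solve it with random covering families, which are similar in spirit to our backup tables, but their workers may all communicate.

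## 2 Sequential gradient coding setting

Let $[a:b]$ denote the integers from $a$ to $b$. Workers are indexed by $[0:n-1]$, and computing $g(t)$ is *job-$t$*.

*Data and tasks*: The data set $\mathbf D$ has size $1$ and may be cut into finitely many chunks of arbitrary real sizes. A task in round-$t$ computes partial gradients on some chunks, for jobs in $[1:t]$. A scheme has load $L$ if every task involves total size at most $L$. A straggler's task is lost.

*Decoding*: Partial gradients on different chunks are unrelated vectors. Hence job-$t$ can be decoded only if every chunk is processed for it by a non-straggler in rounds $[t:t+T]$. This condition is also sufficient, since a worker may return any function of what it has computed.

*Views*: Each worker-$i$ has a fixed set of workers $V_i\ni i$, its *view*. Its task in round-$t$ is a function of $t$ and of the rounds before $t$ in which each member of $V_i$ straggled.

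**Remark 2.1.** As in the converse of Krishnan et al. (2023), we optimize computation only. Storage and the length of task results are unconstrained, and our schemes may use more of both than M-SGC.

### 2.1 Straggler model

Throughout, $1\le B<W$ and $1\le\lambda<n$, so that $0<\beta\le\frac12$. A pattern conforms to the $(B,W,\lambda)$-bursty model if:

1. At most $\lambda$ distinct workers straggle in any $W$ consecutive rounds.
2. No two straggling rounds of one worker differ by a number in $[B:W-1]$.

A load is *achievable with delay $T$* if, for every $J$, some scheme with this load decodes all jobs under all conforming patterns. We define $\theta_k$ as the least overhead achievable with finite delay and views of size at most $k$.

## 3 Sequential gradient coding schemes

### 3.1 Preliminaries: Plans and load sharing

We first remove time from the problem. A *slow set* is a set $S$ of at most $\lambda$ workers. A *plan* of load $L$ specifies a share $P_i(A)\subseteq\mathbf D$ for every worker-$i$ and every slow set $A\subseteq V_i$, such that:

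- **(P1)** $P_i(A)$ has size at most $L$, and at most $(1-\beta)L$ if $i\in A$.
- **(P2)** For every slow set $S$, the shares $P_i(S\cap V_i)$ cover $\mathbf D$.

A plan is run as follows. Let $R_t$ be the set of workers that straggled in rounds $[t-W:t-1]$. At the start of round-$t$, for $t\le J$, worker-$i$ appends the share $P_i(R_t\cap V_i)$ of job-$t$ to a private queue. In every round it attempts the oldest work in its queue, up to size $L$. That work is removed unless the worker straggles.

**Proposition 3.1.** *For any fixed views, there is a plan of least load. This load is achievable with delay $2B$, and no smaller load is achievable with any finite delay.*

The proof is in Appendix A. Splitting the data evenly gives $\theta_k\le1$, and (P2) gives $\theta_k\ge0$.

Our three schemes begin with a common step, in which a slow worker spreads its lost capacity over $d$ workers who watch it.

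**Lemma 3.2 (Load sharing).** *Give each worker-$j$ a watch list $K_j$ of workers, so that every worker is on at least $d$ lists. Suppose there are a pool of data of size $n(d-h)$ and subsets $Q_j(A)$ of the pool, for slow sets $A\subseteq K_j$, with the following properties: $Q_j(A)$ has size at most $d-|A|$, and the sets $Q_j(S\cap K_j)$ cover the pool for every slow set $S$. Then the views $K_j\cup\{j\}$ admit a plan of overhead $h/d$.*

*Proof.* Define $L$ by (1) with $\theta=h/d$, and let $u=\beta L/d$. Give each worker-$i$ a private chunk of size $(1-2\beta)L$ and $d$ chunks of size $u$. Tie the latter to $d$ distinct workers $j$ with $i\in K_j$. A tied chunk is computed by $j$ if $i$ is slow, and by $i$ otherwise. Add the pool, scaled by $u$.

The total data size is $nL(1-2\beta)+ndu+n(d-h)u=1$. If $K_j$ contains $y$ slow workers, the share of worker-$j$ has size at most
$$(1-2\beta)L+\beta L\,\mathbf 1[j\notin S]+yu+(d-y)u=L(1-\beta\,\mathbf 1[j\in S]).\qquad\square$$

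It remains to design the pool. We call $S\cap K_j$ the *observation* of worker-$j$.

### 3.2 Rack-sequential gradient coding (R-SGC) scheme

*Example*: Take $\{n=4,B=2,W=3,\lambda=2\}$, for which M-SGC has load $3/8$. Form two racks of two workers, and arrange six equal chunks in a row. A worker takes two chunks, or one if it is slow. If the racks have $y$ and $y'$ slow workers, the first takes the leftmost $4-y$ chunks and the second the rightmost $4-y'$. As $y+y'\le2$, all chunks are covered, with load $1/3$.

*Design parameters*: Let $k$ divide $n$. Assume $n/k\ge2$ if $k\ge\lambda$, and $n/k\ge\lambda+1$ if $k<\lambda$. Racks are consecutive blocks of $k$ workers. The view and the watch list of a worker both equal its rack. Set $d=k$ and $\kappa=\min(k,\lambda)$.

*Scheme outline*: Each worker has $k$ slots of size $1$, with levels $1,\ldots,k$. It computes its level-$m$ slot exactly when its rack has fewer than $m$ slow workers. Each slot of level above $\kappa$ receives a chunk of its own.

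To fill the other slots, partition $r$ copies of each of the numbers $1,\ldots,\kappa$ into groups of sum $\lambda+1$. If $k\ge\lambda$, use $r=2$ and the groups $(m,\lambda+1-m)$ for $m\in[1:\lambda]$. Otherwise use $r=\lambda+1$ and the perfect packing theorem of Coffman et al. (2000). This states that, for positive integers $r$ and $\kappa\le c$, such a list can be partitioned into groups of sum $c$ if and only if $c$ divides $r\kappa(\kappa+1)/2$.

For each group $(m_1,\ldots,m_\ell)$ and each $j\in[0:n-1]$, create a chunk of size $1/r$. For each $\nu\in[1:\ell]$, place a copy in the level-$m_\nu$ slot of worker $(j+\nu k)\bmod n$.

**Proposition 3.3.** *The R-SGC scheme has overhead*
$$\theta_{\mathrm{rack}}=\begin{cases}1-\dfrac{k+1}{2(\lambda+1)},&k\le\lambda,\\[2mm]\dfrac{\lambda}{2k},&k\ge\lambda.\end{cases}$$
*No scheme with these views and finite delay has smaller overhead.*

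The proof is in Appendix B. For $k=1$ there is only one choice of views, so $\theta_1=\lambda/(\lambda+1)$ and M-SGC is optimal.

### 3.3 Pair-backup-sequential gradient coding (PB-SGC) scheme

With overlapping lists, a worker can see a small part of another worker's observation. We use this to compute redundant copies only when there is evidence that they are needed.

*Design parameters*: Let $k\ge2$ and $q=2^{\lceil\log_2k\rceil}$, and let $q^3$ divide $n$. Set $d=k-1$ and $h=\lceil\sqrt{12\lambda}\rceil+2$. We assume $h<d$, since otherwise the bound below is trivial. Split the workers into copies of $\mathbb F_q^3$. Let $\Gamma$ consist of $d$ vectors $(x,x^3,x^5)$ with $x\ne0$. These are parity-check columns of a BCH code (Bose and Ray-Chaudhuri, 1960). Within each copy, set $K_j=j+\Gamma$.

*Scheme outline*: Worker-$j$ owns chunks $(j,m)$ of size $1$, for $m\in[h+1:d]$. It computes $(j,m)$ exactly when it observes fewer than $m$ slow workers.

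Cut $(j,m)$ into equal pieces, one for each coloring of $\Gamma$ with $c_m=\lfloor m^2/(6\lambda)\rfloor$ colors. Suppose worker-$i$ observes exactly two slow workers, $i+\xi$ and $i+\xi'$. It then acts as a *backup* for $j=i+\xi+\xi'$. For every $m$, it computes the pieces of $(j,m)$ in which $\xi$ and $\xi'$ have the same color.

**Proposition 3.4.** *For these parameters, $\theta_k\le(\sqrt{12\lambda}+3)/(k-1)$.*

The proof is in Appendix C.

### 3.4 Sampled-backup-sequential gradient coding (SB-SGC) scheme

In PB-SGC, $m$ slow workers on one list alert $\binom m2$ backups, and the other slow workers are too few to silence them all. If larger subsets can raise the alert, the number of backups becomes exponential in $m$, and $m$ of order $\ln\lambda$ suffices. To obtain the optimal constant we use two kinds of backups.

From now on, $B$ and $W$ are fixed and
$$\lambda\to\infty,\qquad k\le n,\qquad\frac{\ln k}{\ln^2\lambda}\to\infty,\qquad\frac{\ln\ln k}{\ln\lambda}\to0.\tag{2}$$
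For example, one may take $k=\lceil\exp(\ln^3\lambda)\rceil$ and any $n\ge k$.

*Design parameters*: Fix $\epsilon\le\frac14$ with $1/\epsilon$ a positive integer, and let $\tau=\lambda k/n$. We describe the scheme for $\frac12\le\tau\le(\ln\lambda)/\epsilon$. Appendix D reduces all other cases to this one. Set
$$\delta=(1-\epsilon)k/n,\qquad\gamma=\delta/\epsilon,\qquad d=\lfloor(1-2\epsilon)k\rfloor,$$
$$a=\lceil(1+\epsilon)(\tau+\ln\lambda)\rceil,\qquad b=\lceil\epsilon(1+3\epsilon)a\rceil,\qquad M=(1+\tfrac1\epsilon)a,\qquad h=(1+\tfrac1\epsilon)b.$$

*Watch lists*: A *$p$-random* subset keeps each element independently with probability $p$. Divide the workers into $\lfloor\sqrt n\rfloor$ teams whose sizes differ by at most one, and write $i\sim j$ if $i$ and $j$ are in the same team. Each team independently draws a *region*, which is a $\gamma$-random subset of all workers. Let $G_j$ be the region of the team of $j$. Each $K_j$ is then an independent $\epsilon$-random subset of $G_j$.

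*Scores*: For sets of workers $A$ and $X$, define
$$\phi(A,X)=\mathbf 1[\,|A|=a,\ A\subseteq X\,],\qquad\psi(A,X)=\binom{|A\cap X|}{b}\epsilon^b(1-\epsilon)^{|A|-b}.$$
Note that $\psi(A,X)$ is the probability that an $\epsilon$-random subset of $A$ has exactly $b$ elements, all in $X$. The score $\phi$ lets outsiders detect a region with many slow workers. The score $\psi$ lets teammates detect a list with more than its share of the region's slow workers.

*Task assignment*: Worker-$j$ owns chunks $(j,m)$ of size $1$, for $m\in[h+1:d-1]$. It computes $(j,m)$ exactly when it observes fewer than $m$ slow workers.

A *backup table* is a set of pairs $(i,A)$, where $A\subseteq K_i$ is a slow set. It is *valid* for $(j,m)$ if, for every slow set $S$ with $|S\cap K_j|\ge m$, it contains some pair $(i,S\cap K_i)$. Consider a random table that contains each pair independently with probability
$$p_{j,m}(i,A)=\frac1{m^2}\left(\frac{\phi(A,G_j)}{n\gamma^a}+\mathbf 1[i\sim j]\,\frac{\psi(A,K_j)}{\sqrt n\,\epsilon^b}\right).\tag{3}$$
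Cut $(j,m)$ into one piece for each valid table. The size of a piece is the probability of its table conditioned on validity. On observing $A$, worker-$i$ computes every piece whose table contains $(i,A)$. Once the lists are fixed, the scheme is deterministic.

**Proposition 3.5.** *Under (2), $\theta_k\le(1+o(1))\left(\frac\lambda n+\frac{\ln\lambda}k\right)$.*

The proof is in Appendix D.

## 4 Optimality and comparison

### 4.1 A converse for arbitrary views

**Theorem 4.1.** *For all $n,k,\lambda$, every $s\in[0:\lambda]$ and every $p\in[0,1]$,*
$$\theta_k\ \ge\ \frac sn+p\Big(1-\frac sn\Big)-\frac1\beta\Big(1-(1-p)^k\Big)^{\lambda-s+1}.\tag{4}$$
*Moreover, $\theta_k>\lambda/n$ whenever $2k+\lambda\le n$.*

The proof is in Appendix E. The choice $s=\lambda$, $p=0$ recovers the converse of Krishnan et al. (2023). A different choice matches SB-SGC.

**Theorem 4.2.** *Under (2), for every finite delay $T\ge2B$, the least load achievable with views of size at most $k$ satisfies*
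$$nL-1=(1+o(1))\,\beta\theta_k,\qquad\theta_k=(1+o(1))\left(\frac\lambda n+\frac{\ln\lambda}k\right).$$

*Proof.* Fix $\epsilon\in(0,1)$. In (4), take $s=\lfloor(1-\epsilon)\lambda\rfloor$ and $p=(1-\epsilon)(\ln\lambda)/k$. Since $kp^2\to0$, we have $(1-p)^k=(1+o(1))\lambda^{\epsilon-1}$. The subtracted term is thus at most $\beta^{-1}\exp(-(1+o(1))\epsilon\lambda^\epsilon)$, which is $o(1/k)$ by (2). As $s/n\to0$, we obtain
$$\theta_k\ge(1-\epsilon-o(1))\left(\frac\lambda n+\frac{\ln\lambda}k\right).$$
Let $\epsilon\to0$ and apply Prop. 3.5. The statement about $L$ follows from Prop. 3.1 and (1), because $\theta_k\to0$. $\square$

**Remark 4.1.** For even $n\ge2\lambda$, two racks attain $\theta=\lambda/n$. By Theorem 4.1, attaining it exactly requires $k>(n-\lambda)/2$. Under (2), attaining it up to a factor $1+o(1)$ is possible precisely when $k/n\gg(\ln\lambda)/\lambda$, so a vanishing fraction of the workers suffices.

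**Remark 4.2.** If $\lambda\to\infty$ and $k\le C\ln\lambda$, then $s=0$ and $p=1-e^{-1/(2C)}$ give $\theta_k\ge p-o(1)$. Hence vanishing overhead requires $k/\ln\lambda\to\infty$, however large $n$ is.

### 4.2 Comparison of coding schemes

The table evaluates Prop. 3.3 at the parameters $\{n=256,B=1,W=2,\lambda=27\}$ used in the experiments of Krishnan et al. (2023). The entries are computed loads; we have not measured run times. The guarantees for PB-SGC and SB-SGC improve on racks only in much larger systems.

| Scheme | View size $k$ | Delay | $nL$ |
|---|---|---|---|
| M-SGC | 1 | 1 | 1.931 |
| R-SGC | 8 | 2 | 1.723 |
| R-SGC | 32 | 2 | 1.267 |
| R-SGC | 64 | 2 | 1.118 |
| R-SGC | 128 | 2 | 1.056 |

## 5 Conclusion

The gap between M-SGC and the known converse is exactly the cost of letting each worker see only itself. Larger racks reduce the overhead to $\lambda/(2k)$. In the range (2), the best views reduce it asymptotically to $\lambda/n+(\ln\lambda)/k$, and no further. We have not determined $\theta_k$ in general outside this range. In particular, for large $n$, the view size at which the overhead begins to vanish lies somewhere between $\ln\lambda$ and $\sqrt\lambda$.

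## References

- R. C. Bose and D. K. Ray-Chaudhuri. On a class of error correcting binary group codes. *Information and Control*, 1960.
- E. G. Coffman, C. Courcoubetis, M. R. Garey, D. S. Johnson, P. W. Shor, R. R. Weber and M. Yannakakis. Bin packing with discrete item sizes, Part I: Perfect packing theorems and the average case behavior of optimal packings. *SIAM J. Discrete Math.*, 2000.
- C. Dwork, J. Y. Halpern and O. Waarts. Performing work efficiently in the presence of faults. *SIAM J. Comput.*, 1998.
- O. Fischer and R. Gelles. The task completion problem and its application to crash-resilient computation. arXiv:2605.17961, 2026.
- J. Håstad. Almost optimal lower bounds for small depth circuits. *STOC*, 1986.
- S. Irani and Y. Rabani. On the value of coordination in distributed decision making. *SIAM J. Comput.*, 1996.
- M. N. Krishnan, M. R. Ebrahimi and A. Khisti. Sequential gradient coding for straggler mitigation. *ICLR*, 2023. arXiv:2211.13802.
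- M. N. Krishnan, E. Hosseini and A. Khisti. Sequential gradient coding for packet-loss networks. *IEEE J. Sel. Areas Inf. Theory*, 2021.
- L. Maßny, C. Hofmeister, M. Egger, R. Bitar and A. Wachter-Zeh. Nested gradient codes for straggler mitigation in distributed machine learning. arXiv:2212.08580, 2022.
- C. H. Papadimitriou and M. Yannakakis. On the value of information in distributed decision-making. *PODC*, 1991.
- P. Raghavan and C. D. Thompson. Randomized rounding: A technique for provably good algorithms and algorithmic proofs. *Combinatorica*, 1987.
- A. Ramamoorthy, R. Meng and V. S. Girimaji. Leveraging partial stragglers within gradient coding. arXiv:2405.19509, 2024.
- X. Su and J. Li. Pipelined gradient coding. arXiv:2607.20739, 2026.
- R. Tandon, Q. Lei, A. G. Dimakis and N. Karampatziakis. Gradient coding: Avoiding stragglers in distributed learning. *ICML*, 2017.

## A Proof of Proposition 3.1

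Merge chunks that belong to exactly the same shares $P_i(A)$. There are finitely many resulting types, so minimizing the load is a finite linear program in their sizes. It is feasible and bounded below, and hence has an optimum $L^\circ$.

*Converse*: Take a scheme with load $L$ and delay $T$. For a slow set $S$, let the members of $S$ straggle in the first $B$ rounds of every period of $W-1+B$ rounds. This is the conforming pattern used in the converse of Krishnan et al. (2023).

The work completed by worker-$i$ is a subset of $[1:J]\times\mathbf D$ that depends only on $S\cap V_i$. Its size is at most $(J+T)L$, and at most $(1-\beta)(J+T)L$ if $i\in S$. These subsets cover $[1:J]\times\mathbf D$. Scaling by $1/J$ gives a plan of load $L(J+T)/J$. Letting $J\to\infty$ yields $L\ge L^\circ$.

*Achievability*: Run a plan of load $L$ as in Sec. 3.1. Since $|R_t|\le\lambda$, the shares of each job cover $\mathbf D$. It suffices to show that each worker-$i$ finishes its share of job-$t$ by round-$(t+2B)$.

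Call round-$t'$ *light* if $i\in R_{t'}$. We claim that for all $t_0\le t$,
$$\#\{\text{straggling rounds in }[t_0:t+2B]\}\le2B+\beta\,\#\{\text{light rounds in }[t_0:t]\}.\tag{5}$$

Cover the straggling rounds from $t_0$ onward by disjoint blocks, as follows. Let $u$ be the first uncovered straggling round, and $v$ the last straggling round in $[u:u+B-1]$. The next block is $[u:v+W-1]$. It has length $W-1+\ell$, where $\ell=v-u+1\le B$.

If $w>v$ is a straggling round in this block, property 2 gives $u+W\le w\le v+B-1$. Then $w-B$ lies in $[u:v]$ and is not a straggling round. The block therefore has at most $\ell\le\beta(W-1+\ell)$ straggling rounds. Moreover, the block shifted forward by one round consists of light rounds.

Thus the blocks ending before round-$t$ contribute at most the last term of (5). At most one block contains $t$, and it contributes at most $B$. Finally, $[t+1:t+2B]$ has at most $B$ straggling rounds, because no two differ by $B$. This proves (5).

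Now suppose the share of job-$t$ is unfinished after round-$(t+2B)$. Let $t_0\le t$ be the last round before whose arrival the queue was empty. Every non-straggling round in $[t_0:t+2B]$ then removes work of size $L$ from jobs $[t_0:t]$. By (5), the total removed is at least
$$L\big(t-t_0+1-\beta\,\#\{\text{light rounds in }[t_0:t]\}\big).$$
By (P1), this is at least the total size of those shares, a contradiction. For fixed $J$ there are finitely many patterns, so the scheme needs only finitely many chunks. $\square$

## B Proof of Proposition 3.3

*Achievability*: Each slot of level at most $\kappa$ receives $r$ chunks of size $1/r$. A worker observing $A$ therefore computes size $k-|A|$.

A group has at most $n/k$ entries, so the copies of its chunk lie in distinct racks. For all copies to be skipped, these racks would need at least $m_1+\cdots+m_\ell=\lambda+1$ slow workers. Hence the pool is covered.

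There are $r\kappa(\kappa+1)/(2(\lambda+1))$ groups. The pool thus has size $n(k-h)$, where
$$h=\kappa-\frac{\kappa(\kappa+1)}{2(\lambda+1)}.$$
Lemma 3.2 gives overhead $h/k=\theta_{\mathrm{rack}}$.

*Converse*: Take a plan of load $L$. For each rack $R$ and each $y\in[0:\kappa]$, fix a subset $A_{R,y}\subseteq R$ of size $y$. Let $\omega_y=1/(\lambda+1)$ for $y<\kappa$, and $\omega_\kappa=1-\kappa/(\lambda+1)$. Then $\sum_y\omega_y=1$ and $\sum_yy\,\omega_y=h$.

Fix a chunk, and let $f_R(y)$ indicate that some worker in $R$ computes it on seeing $A_{R,y}$. We claim that
$$\sum_R\sum_y\omega_yf_R(y)\ge1.\tag{6}$$
This is clear if some $f_R$ is identically $1$. Otherwise, let $m_R$ be the least zero of $f_R$. No rack computes the chunk on seeing its part of $\bigcup_RA_{R,m_R}$, so (P2) forces $\sum_Rm_R\ge\lambda+1$. Rack $R$ contributes at least $m_R/(\lambda+1)$ to (6), which proves the claim.

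Multiply (6) by the size of the chunk and sum over chunks. By (P1),
$$1\le\frac nk\sum_y\omega_yL(k-\beta y)=nL(1-\beta h/k).$$
Prop. 3.1 completes the proof. $\square$

## C Proof of Proposition 3.4

No nonempty set of at most six elements of $\Gamma$ sums to zero. Otherwise the power sums of degrees $1,3,5$ of the corresponding field elements would vanish. By squaring, so would those of degrees $2,4,6$, contradicting the invertibility of a Vandermonde matrix.

*Load*: Every worker is on exactly $d$ lists. On observing $A$, a worker computes $d-\max(h,|A|)$ of its own chunks. It acts as a backup only when $|A|=2$, and then computes additional size
$$\sum_{m=h+1}^d\frac1{c_m}\le\sum_{m>h}\frac{12\lambda}{m^2}\le\frac{12\lambda}h\le h-2.$$
Its total is therefore at most $d-|A|$.

*Coverage*: Suppose $y=|S\cap K_j|\ge m$, and fix a piece of $(j,m)$. By convexity, the $y$ elements $\xi\in\Gamma$ with $j+\xi\in S$ form at least
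$$\frac{y^2}{2c_m}-\frac y2\ge3\lambda-\frac y2>3(\lambda-y)$$
pairs of equal color.

For such a pair $\{\xi,\xi'\}$, worker $j+\xi+\xi'$ observes both $j+\xi$ and $j+\xi'$. It computes the piece unless $S$ contains some $z=j+\xi+\xi'+\xi''$ with $\xi''\in\Gamma\setminus\{\xi,\xi'\}$. By the first paragraph, such a $z$ lies outside $K_j$ and determines the triple $\{\xi,\xi',\xi''\}$. Hence at most $3(\lambda-y)$ pairs fail, and the piece is computed.

Lemma 3.2 now gives overhead $h/d$, with views of size $d+1=k$. $\square$

## D Proof of Proposition 3.5

*Reduction to $\frac12\le\tau\le(\ln\lambda)/\epsilon$*: If $\tau<\frac12$, split the workers into clusters of sizes between $\lambda k$ and $2\lambda k$, and divide the data in proportion to these sizes. A common bound on the overheads of the clusters is then a bound for the whole system. A cluster of size $n'$ has $\lambda k/n'\in[\frac12,1]$ and $\lambda/n'=o((\ln\lambda)/k)$.

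If $\tau>(\ln\lambda)/\epsilon$, use smaller views, of size $k'=\lfloor n\ln\lambda/(\epsilon\lambda)\rfloor$. Since $k/\lambda\le k'\le k$, condition (2) persists, and $(\ln\lambda)/k'=(\epsilon+o(1))\lambda/n$.

It is therefore enough to prove $\theta_k\le(1+O(\epsilon)+o(1))(\tau+\ln\lambda)/k$ in the stated range of $\tau$, and then let $\epsilon\to0$. In this range $k\le n\le2\lambda k$ and $1/(2\lambda)\le\gamma=o(1)$. Also, $a,b,M,h$ are all $\Theta(\ln\lambda)$ for fixed $\epsilon$. Hence (2) gives
$$\ln n=\lambda^{o(1)},\qquad\lambda,\ \gamma^{-a},\ \epsilon^{-b}=n^{o(1)},\qquad k=n^{1-o(1)}.\tag{7}$$
All statements below are for sufficiently large $\lambda$.

*An elementary bound*: Let $c\ge2$ and $y\ge y_0=(1+1/\epsilon)c$ be integers. Then $\epsilon(y-c)\ge cy/y_0$ and $c!\le c^{c+1}e^{1-c}$. Therefore
$$\binom yc\epsilon^c\ge\frac{(\epsilon(y-c))^c}{c!}\ge\Big(\frac y{y_0}\Big)^2\frac{e^{c-1}}c.\tag{8}$$

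*Choosing the lists*: We show that, with probability tending to one, the following hold for all workers $j$ and all slow sets $A,S$.

- **(E1)** $|K_j|\le k-1$, and $j$ is on at least $d$ lists.
- **(E2)** $\sum_i\phi(A,G_i)\le2n\gamma^a$.
- **(E3)** $\sum_{i\sim j}\psi(A,K_i)\le3\sqrt n\,\epsilon^b$.
- **(E4)** If $y=|S\cap G_j|\ge M$, then $\sum_i\phi(S\cap K_i,G_j)\ge n\gamma^ay^2\lambda^{1+\epsilon/2}$.
- **(E5)** If $|S\cap G_j|<M$ and $y=|S\cap K_j|\ge h$, then $\sum_{i\sim j}\psi(S\cap K_i,K_j)\ge\sqrt n\,\epsilon^by^2\lambda^{\epsilon^2/2}$.

We first compute expectations. Each team has between $\sqrt n-1$ and $2\sqrt n$ members. Each list is marginally $\delta$-random, so both counts in (E1) have mean $(1-\epsilon)k$. The sum in (E2) has mean at most $n\gamma^a$. Given the region, a fixed $b$-set lies in a list with probability at most $\epsilon^b$. Thus the sum in (E3) has conditional mean at most $2\sqrt n\,\epsilon^b$.

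For (E4), condition on $G_j$ and retain only the terms with $i\not\sim j$. Since $\delta\le\epsilon$, we have $(1-\delta)^\lambda\ge e^{-\lambda\delta/(1-\delta)}\ge e^{-\tau}$. By (8), each retained term has mean
$$\binom ya\delta^a(1-\delta)^{|S|-a}\ge\gamma^a\,\frac{y^2e^{a-\tau}}{eaM^2}\ge\gamma^a\,\frac{y^2\lambda^{1+\epsilon}}{eaM^2}.$$

For (E5), condition on $G_j$ and $K_j$ and omit the term $i=j$. An $\epsilon$-random subset of $S\cap K_i$ is an $\epsilon^2$-random subset of $S\cap G_j$. Moreover,
$$(1-\epsilon^2)^M\ge e^{-\epsilon a/(1-\epsilon)},\qquad b-\frac{\epsilon a}{1-\epsilon}\ge\epsilon^2a\ge\epsilon^2\ln\lambda.$$
By (8), each retained term has mean
$$\binom yb\epsilon^{2b}(1-\epsilon^2)^{|S\cap G_j|-b}\ge\epsilon^b\,\frac{y^2\lambda^{\epsilon^2}}{ebh^2}.$$
In both (E4) and (E5), the retained sum thus has mean at least twice the claimed bound.

We now apply Hoeffding's inequality. Each sum in (E1), (E2) and (E4) can be grouped into at most $\sqrt n$ independent variables in $[0,2\sqrt n]$. It deviates from its mean by more than $n^{0.8}$ with probability at most $2\exp(-n^{0.1}/2)$. Each sum in (E3) and (E5) has at most $2\sqrt n$ conditionally independent terms in $[0,1]$. It deviates by more than $n^{0.3}$ with probability at most $2\exp(-n^{0.1})$.

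By (7), $n^{0.8}$ is negligible compared with $k$ and $n\gamma^a$, and $n^{0.3}$ is negligible compared with $\sqrt n\,\epsilon^b$. There are $O(n(n+1)^\lambda)=\exp(n^{o(1)})$ events, so a union bound applies. Fix regions and lists satisfying (E1)–(E5).

*Validity of the tables*: This step is randomized rounding (Raghavan and Thompson, 1987). By (7), the numbers in (3) are at most $1$. Fix $(j,m)$, and consider the slow sets $S$ with $|S\cap K_j|\ge m$.

Suppose $|S\cap G_j|\ge M$. Since also $|S\cap G_j|\ge m$, (E4) gives $\sum_ip_{j,m}(i,S\cap K_i)\ge\lambda^{1+\epsilon/2}$. The random table misses all the pairs $(i,S\cap K_i)$ with probability at most $\exp(-\lambda^{1+\epsilon/2})$. There are at most $(n+1)^\lambda=\exp(\lambda^{1+o(1)})$ such sets $S$.

Suppose instead that $|S\cap G_j|<M$. By (E5), the table misses all the pairs $(i,S\cap K_i)$ with $i\sim j$ with probability at most $\exp(-\lambda^{\epsilon^2/2})$. These pairs depend only on $S\cap G_j$, for which there are at most $(n+1)^M=\exp(\lambda^{o(1)})$ possibilities.

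Hence the random table is valid with probability at least $\frac12$, and the pieces in Sec. 3.4 are well defined. Whenever the owner skips $(j,m)$, validity ensures that each piece is computed by some backup.

*Load*: Conditioning on validity at most doubles any probability. By (E2) and (E3), the backup work of worker-$i$ on observing $A$ has size at most
$$2\sum_j\sum_{m=h+1}^{d-1}p_{j,m}(i,A)\le2(2+3)\sum_{m>h}\frac1{m^2}\le\frac{10}h\le1.$$
Since $|A|\le\lambda<d$, its own chunks contribute $d-1-\max(h,|A|)$. The total is at most $d-|A|$, and the pool has size $n(d-h-1)$. By (E1) and Lemma 3.2,
$$\theta_k\le\frac{h+1}d=(1+o(1))\,\frac{(1+\epsilon)^2(1+3\epsilon)}{1-2\epsilon}\cdot\frac{\tau+\ln\lambda}k.\qquad\square$$

## E Proof of Theorem 4.1

Take a plan with views of size at most $k$, load $L$ and overhead $\theta_k$. Extend it by setting $P_i(A)=\emptyset$ whenever $|A|>\lambda$. Let $S=S_0\cup Z$, where $S_0$ is a uniform $s$-subset of the workers and $Z$ is an independent $p$-random subset. Put
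$$\pi=\frac sn+p\Big(1-\frac sn\Big),\qquad\zeta=\big(1-(1-p)^k\big)^{\lambda-s+1}.$$
Each worker belongs to $S$ with probability $\pi$. Although $S$ may be far larger than $\lambda$, we claim that each chunk lies in some $P_i(S\cap V_i)$ with probability at least $1-\zeta$.

Fix the chunk and $S_0$. We expose $Z$ in phases, in the manner of the decision trees used for switching lemmas (Håstad, 1986). Start with $U=S_0$. While $|U|\le\lambda$, (P2) provides a worker-$i$ whose share $P_i(U\cap V_i)$ contains the chunk. Take the least such $i$, and inspect the previously uninspected members of $V_i\setminus S_0$ one at a time.

- If a member of $Z$ is found, add it to $U$ and begin a new phase.
- If none is found, stop. Then $S\cap V_i=U\cap V_i$, so the chunk is covered under $S$.

Given the past, each phase stops with probability at least $(1-p)^k$. The procedure fails only if $\lambda-s+1$ successive phases do not stop. This proves the claim.

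Summing over chunks and using (P1), we obtain $1-\zeta\le nL(1-\beta\pi)$. By (1), this reads $(1-\zeta)(1-\beta\theta_k)\le1-\beta\pi$. Since $\theta_k\ge0$, it follows that $\beta\theta_k\ge\beta\pi-\zeta$, which is (4).

For the last assertion, suppose that $2k+\lambda\le n$ and $\theta_k=\lambda/n$, so that $L=1/(n-\beta\lambda)$. Under any slow set of size $\lambda$, the bounds in (P1) sum to $1$. The shares must then be pairwise disjoint and meet these bounds with equality.

Fix a set $S'$ of size $\lambda-1$. For any two workers $i,j$, there is a worker $z\notin V_i\cup V_j\cup S'$, and neither $i$ nor $j$ can distinguish $S'$ from $S'\cup\{z\}$. Thus the shares under $S'$ are also pairwise disjoint and meet (P1) with equality. Their total size is $L(n-\beta(\lambda-1))>1$, a contradiction. $\square$
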